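# Chance constrained problems in bilevel form: a cube-root law for the oracle complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chance constrained problem with convex data can be written as a bilevel problem with a convex, one-dimensional lower level. Penalizing this lower level gives a difference-of-convex problem. In dimension $d$, such problems generally take of order $\varepsilon^{-d/2}$ first-order oracle calls to solve globally. We ask what the bilevel problem itself costs. Up to logarithmic factors, the answer is $\varepsilon^{-d/3}$ for $d\ge3$ and $\varepsilon^{-3/4}$ for $d=2$, for all large samples and all safety levels $p\ge1/2$. We also determine, up to constants, the complexity of the penalized problem. It does have exponent $d/2$, and it grows only like the square root of the penalty parameter.

## 1 Introduction

A chance constraint asks that an uncertain inequality hold with a prescribed probability $p$. We study problems of the form

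$$
\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad \mathbb P[g(x,\xi)\le0]\ge p, \tag{1}
$$

where $\mathcal X\subset\mathbb R^d$ is a box, and $f$ and $g(\cdot,\xi)$ are convex functions known through a first-order oracle. The feasible set may be nonconvex, and even disconnected.

Laguel, Malick and van Ackooij [9] showed that (1) is equivalent to the bilevel problem

$$
\min_{x\in\mathcal X,\ \eta\le0} f(x)\quad\text{s.t.}\quad h(x,\eta):=G(x,\eta)-\min_{s\in\mathbb R}G(x,s)=0, \tag{2}
$$

where $G(x,s)=s+\frac1{1-p}\mathbb E[(g(x,\xi)-s)_+]$ is jointly convex. They approach (2) by minimizing the difference-of-convex (DC) function

$$
\varphi(x,\eta)=f(x)+\lambda h(x,\eta)+\mu\eta_+ . \tag{3}
$$

Their convergence theorem concerns global minimizers of (3), while their bundle algorithm computes critical points. Later DC methods [10, 14] likewise come with stationarity guarantees. This leaves a basic question: *how many oracle calls does it take to solve (2) globally, to accuracy $\varepsilon$?*

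General tools give some bounds. A grid search uses $\varepsilon^{-d}$ calls. Approximating the convex functions uniformly by cuts leads to the exponent $d/2$, which is optimal for general DC problems; see [6, 12] and, for recent work on DC cutting-plane models, [13]. Enumerating bases, as in [11], has a cost that grows with the number of scenarios allowed to fail. We know of no earlier upper or lower bound specific to (2).

We obtain two results. First, the optimal exponent for (2) is $d/3$ when $d\ge3$, and $3/4$ when $d=2$. For $d\ge4$, solving this nonconvex problem therefore takes fewer calls than the $\varepsilon^{-(d-1)/2}$ cuts needed to approximate a single ball. Second, minimizing (3) globally has exponent $d/2$, so the penalized subproblem is harder than the problem it is meant to solve.

The proofs draw on Kelley's method [8] with one model per scenario [2], Dudley's packing argument [6], random sampling [4, 5, 7], and the polarity of Macbeath regions [1]. The main new ingredient is an analysis of local corrections by random tuples of scenarios. We count oracle calls only, and we do not optimize the dependence on $d$.

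Section 2 states the results. Section 3 presents and analyses the algorithm, and Section 4 gives the lower bound. Section 5 treats the penalized problem. The proof of a counting lemma is deferred to the appendix.

## 2 Approximate solutions and their cost

We fix the computational model in Section 2.1 and state the two theorems in Section 2.2.

### 2.1 Basics: oracles, models, and cuts

Let $d\ge2$ and $\mathcal X=[0,1]^d$. As in [9], $\xi$ is uniform on $n$ scenarios, and we write $g_i=g(\cdot,\xi_i)$. The functions $f,g_1,\dots,g_n$ are convex and 1-Lipschitz on $\mathbb R^d$. We assume that $p\ge1/2$, that $k=n(1-p)$ is a positive integer, and that (1) is feasible, with optimal value $f^\star$.

The letters $c,C$ denote positive constants depending only on $d$, and $\varepsilon$ is smaller than such a constant. The closed unit ball is $\mathbb B$.

Write $g_{[1]}(x)\ge\dots\ge g_{[n]}(x)$ for the sorted values. Then $\min_sG(x,s)$ is the mean of the $k$ largest, so

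$$
h(x,\eta)=\frac1k\sum_{j\le k}(\eta-g_{[j]}(x))_++\frac1k\sum_{j>k}(g_{[j]}(x)-\eta)_+ . \tag{4}
$$

An **$\varepsilon$-solution** of (2) is a pair $(x,\eta)\in\mathcal X\times\mathbb R$ with

$$
f(x)\le f^\star+\varepsilon,\qquad \eta\le\varepsilon,\qquad h(x,\eta)\le\varepsilon .
$$

By (4), it satisfies $\mathbb P[g(x,\xi)\le\varepsilon+t]\ge p-(1-p)\varepsilon/t$ for every $t>0$.

An **oracle call** at $x\in\mathbb R^d$ returns the value and one subgradient of $f$ and of every $g_i$. These are the data from which [9] evaluates (3). The **complexity** of a task is the least $T$ for which some algorithm, possibly randomized, makes at most $T$ calls and succeeds with probability at least $2/3$, for every instance and every choice of subgradients.

A *cut* of a convex function at $y$ is an affine minorant that is exact at $y$. The *model* $\hat g_i$ is the maximum of the cuts of $g_i$ collected so far.

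We use the following guarantee for the center-of-gravity method [3, Th. 2.1]. For a convex function of oscillation at most $C$ on a convex body, the best of the first $C\log(1/\zeta)$ query points is $\zeta$-optimal, whichever subgradients are returned. We also need the next lemma, proved in Appendix A.

**Lemma 1.** *Let $g$ be convex and 1-Lipschitz on $\mathbb R^d$, and let $0<\sigma\le1$.*

*(a) Let $z_1,\dots,z_m\in\mathcal X$ satisfy $g(z_t)>\sigma$. If at each $z_s$ there is a cut of $g$ that is nonpositive at all later points, then $m\le C\sigma^{-(d-1)/2}$.*

*(b) Let $Y$ consist of $N$ independent uniform points of $\mathcal X^+=[-d,d+1]^d$. Consider sequences $z_1,\dots,z_m\in\mathcal X$ such that, for each $t$, every point of $Y\cup\{z_1,\dots,z_{t-1}\}$ carries a cut $\ell$ with $\ell(z_t)<g(z_t)-\sigma$. The lengths of all such sequences are bounded by one random variable of mean at most $C\sigma^{-d}/N$.*

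### 2.2 Main results

Set $\alpha_2=3/4$, and $\alpha_d=d/3$ for $d\ge3$.

**Theorem 2.** *The complexity of finding an $\varepsilon$-solution of (2) is at most*

$$
C\,\varepsilon^{-\alpha_d}\log^{d+3}(1/\varepsilon).
$$

*For $d\ge3$, a deterministic algorithm achieves this bound. If $k\ge\varepsilon^{-1/2}$, the complexity is at least $c\,\varepsilon^{-\alpha_d}$.*

We do not know the optimal power of the logarithm. For the penalized problem, with the normalization $\mu=1$, the bounds match up to constants.

**Theorem 3.** *Let $\mu=1$ and $\lambda\ge2$, with $s=k/\lambda$ an integer. The complexity of minimizing (3) over $\mathcal X\times\mathbb R$ within $\varepsilon$ is at most*

$$
C\min\{\sqrt\lambda\,\varepsilon^{-d/2},\ \varepsilon^{-d}\}.
$$

*If $s\ge1/\varepsilon$, it is at least $c$ times the same minimum.*

For fixed $\lambda$, Theorem 2 reaches $\varphi\le f^\star+\varepsilon$ with about $\varepsilon^{-\alpha_d}$ calls. The extra cost in Theorem 3 is thus spent on lowering $\varphi$ below $f^\star$, which is not needed to solve (2).

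## 3 A cutting-plane scheme with local corrections

This section proves the upper bound of Theorem 2. We describe the scheme in Section 3.1, and count its two kinds of steps in Sections 3.2 and 3.3. Throughout, $\beta=\varepsilon^{1/3}$.

### 3.1 Testing an objective level

Given a level $v$, set $g_0=\max\{f-v,\operatorname{dist}(\cdot,\mathcal X)\}$. Append $k$ copies of $g_0$ to the scenarios, and call the enlarged index set $I$.

The test starts with empty models. If $d=2$, it queries $N=\lceil\varepsilon^{-3/4}\rceil$ independent uniform points of $\mathcal X^+$. If $d\ge3$, it queries one point of $\mathcal X$. It then repeats the following.

1. Find $z\in\mathcal X$ such that $\hat g_0(z)\le0$ and at most $k$ indices have $\hat g_i(z)>0$. If there is none, stop and report $f^\star>v$. Otherwise set $S=\{i\in I:\hat g_i(z)\le0\}$, and then query $z$.

2. Set $S'=\{i\in S:g_i(z)\le\beta^2\}$. If $\frac1k\sum_{i\in S\setminus S'}g_i(z)>\varepsilon$, return to 1. This is a *coarse step*.

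3. On the ball $U=z+\beta^2\mathbb B$, apply the center-of-gravity method to
$$
F(u)=\max\Big\{\sum_{i\in S'}w_i(g_i(u)-\varepsilon):\ 0\le w_i\le\tfrac1k,\ \sum_i w_i\le1\Big\}+\varepsilon|u-z|^2,
$$
for the fixed number $C\log(1/\varepsilon)$ of calls that guarantees accuracy $\varepsilon^5$. Let $\bar x$ be the best point. If $F(\bar x)\le3\varepsilon$, stop and output the projection $x'$ of $\bar x$ on $\mathcal X$. Otherwise return to 1. This is a *fine step*.

All cuts, including those from item 3, are kept in the models.

**Proposition 4.** *A report $f^\star>v$ is correct. An output $x'$ satisfies $f(x')\le v+18\varepsilon$, and $h(x',\eta)\le5\varepsilon$ for $\eta=\min\{13\varepsilon,g_{[k+1]}(x')\}$.*

*Proof.* If $f^\star\le v$, an optimal point of (1) is always admissible in item 1, since the models are minorants.

If $F(\bar x)\le3\varepsilon$, the $k$ largest of the numbers $(g_i(\bar x)-\varepsilon)_+$, $i\in S'$, have sum at most $3k\varepsilon$. Any remaining ones are at most $3\varepsilon$. For $i\in S\setminus S'$ we have $g_i(\bar x)\le2g_i(z)$. Since item 2 was passed,

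$$
\frac1k\sum_{i\in S}(g_i(\bar x)-4\varepsilon)_+\le5\varepsilon .
$$

The set $S$ contains the $k$ copies of $g_0$, so $g_0(\bar x)\le9\varepsilon$. Hence $|x'-\bar x|\le9\varepsilon$, and the bound on $f$ follows. The set $S$ also contains at least $n-k$ original scenarios, so (4) gives the bound on $h$. ∎

To count steps, we use a random set $R\subset I$ that contains each index independently with probability $\pi=1/(24k)$. It is independent of the run and appears only in the analysis. We write $g_R=\max_{i\in R}g_i$.

### 3.2 Analysis of the coarse steps

**Proposition 5.** *For $d\ge3$, a test makes at most $C\varepsilon^{-d/3}\log(1/\varepsilon)$ coarse steps. For $d=2$, it makes at most $C\varepsilon^{-3/4}$ in expectation.*

*Proof.* For the coarse step $t$, set

$$
\omega_t(\sigma)=\min\Big\{1,\ \tfrac1k\#\{i\in S_t:g_i(z_t)>\sigma\}\Big\}.
$$

This function is nonincreasing. It vanishes for $\sigma>C$, because a point of $\mathcal X^+$ has already been queried. Moreover,

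$$
\int_{\beta^2/2}^\infty\omega_t(\sigma)\,d\sigma\ge\varepsilon/2. \tag{5}
$$

This is clear if $\omega_t(\beta^2)=1$. Otherwise, the quantity tested in item 2 equals $\beta^2\omega_t(\beta^2)+\int_{\beta^2}^\infty\omega_t$, which is at most twice the integral in (5).

The event $\{R\subset S_t,\ g_R(z_t)>\sigma\}$ has probability at least $c\,\omega_t(\sigma)$. On this event, the cuts of $g_R$ obtained at all earlier query points are nonpositive at $z_t$. For fixed $R$, Lemma 1 therefore applies to the steps at which the event occurs. Averaging over $R$ gives, for $\sigma\le1$,

$$
\sum_t\omega_t(\sigma)\le C\sigma^{-(d-1)/2},
\qquad\text{and, if } d=2,\qquad
\mathbb E\sum_t\omega_t(\sigma)\le C\sigma^{-2}/N .
$$

Now sum (5) over $t$. For $d\ge3$, the number of steps is at most $C\varepsilon^{-1}\int_{\beta^2/2}^1\sigma^{-(d-1)/2}d\sigma$, which gives the claim. For $d=2$, its mean is at most

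$$
C\varepsilon^{-1}\int_0^\infty\min\{\sigma^{-1/2},\sigma^{-2}/N\}\,d\sigma\le C\varepsilon^{-1}N^{-1/3}\le C\varepsilon^{-3/4}.\qquad∎
$$

### 3.3 Analysis of the fine steps

Here the errors are too small for Lemma 1 to suffice. We instead charge each step to pairs $(R,y)$ for which it improves the model of the projection of $y$ on $\{g_R\le0\}$. The improvement will use $j$ scenarios, sampled with probability of order $\beta^j$, and will hold for a set of points $y$ of volume of order $\beta^{d-j}$. The product is $\beta^d$ whatever the value of $j$.

We first extract a certificate from a failed correction.

**Lemma 6.** *For each fine step there are a point $x\in U$, sets $A\subset S'$ and $V\subset I$, and 1-Lipschitz affine minorants $\ell_i$, $i\in A$, of the updated models, such that:*

*(i) $\ell_i(x)\ge\varepsilon$ for all $i\in A$;*

*(ii) $|V|\le3k$, $I\setminus S\subset V$, and $g_{i'}(x)\le(1+2\varepsilon)\ell_i(x)$ whenever $i\in A$ and $i'\in\{i\}\cup(I\setminus V)$;*

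*(iii) at every point of $U$, at least $k\beta$ of the $\ell_i$ are positive.*

*Proof.* Define $\hat F$ like $F$, with the updated models in place of the $g_i$. The values and subgradients used in item 3 are also those of $\hat F$, so $\bar x$ is $\varepsilon^5$-optimal for $\hat F$. Let $x$ minimize $\hat F$ on $U$. Strong convexity gives $|x-\bar x|\le\varepsilon^2$. The models are exact at $\bar x$, so

$$
g_i(x)\le\hat g_i(x)+2\varepsilon^2\qquad(i\in I). \tag{6}
$$

By the optimality condition and the convex chain rule, there are weights $w$ attaining the maximum in $\hat F(x)$, and cuts $\ell_i$ of $\hat g_i$ at $x$, such that $x$ minimizes $\sum_iw_i(\ell_i(u)-\varepsilon)+\varepsilon|u-z|^2$ on $U$. Set

$$
A=\{i:w_i>0\},\qquad V=(I\setminus S')\cup\{i:w_i=1/k\}.
$$

Optimality of $w$ gives (i). It also gives $\hat g_{i'}(x)\le\hat g_i(x)$ for $i\in A$ and $i'\notin V$, since otherwise weight could be moved from $i$ to $i'$. Each of the sets $I\setminus S$, $S\setminus S'$ and $\{i:w_i=1/k\}$ has at most $k$ elements, the second because item 2 was passed. Together with (6), this proves (ii).

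Finally, for $u\in U$,

$$
\sum_iw_i\ell_i(u)\ge\hat F(x)-\varepsilon\beta^4\ge3\varepsilon-\varepsilon^5-\varepsilon\beta^4\ge2\varepsilon .
$$

Each term is at most $2\beta^2/k$, which gives (iii). ∎

Fix a fine step, and let $K=2^{d+3}$. We say that $B\subset A$ **covers** $y\in\mathbb R^d$ if some nonnegative combination $L$ of the $\ell_i$, $i\in B$, satisfies

$$
\frac\varepsilon2\le L(z)\le1,\qquad L(x)\le KL(z),\qquad|\nabla L|\le2,\qquad|y-x-\nabla L|^2\le\frac{L(z)}{16}. \tag{7}
$$

**Lemma 7.** *Let $J\subset A$, and suppose that no point of $U$ satisfies $\ell_i\le0$ for all $i\in J$. Then some $B\subset J$ with $|B|\le d$ covers a set of volume at least $c\beta^{d-|B|}$.*

*Proof.* For $B\subset J$, let

$$
\Pi_B=\{\nabla L:\ L\in\operatorname{cone}(\ell_i,\ i\in B),\ L(z)=1\}.
$$

By the minimax theorem, some convex combination of the $\ell_i$, $i\in J$, is positive on $U$. Hence $\Pi_J$ meets $\beta^{-2}\mathbb B$. By Carathéodory's theorem for cones, so does $\Pi_B$ for some $B$ with $|B|\le d+1$.

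Choose $B$ of least cardinality $j$ such that $\Pi_B$ meets $\rho_j\mathbb B$, where $\rho_j=2^{d+1-j}\beta^{-2}$. By minimality, the $\ell_i$, $i\in B$, are linearly independent, and every $\Pi_{B\setminus\{i\}}$ misses $2\rho_j\mathbb B$. The set

$$
H=\{\nabla L:\ L\in\operatorname{span}(\ell_i,\ i\in B),\ L(z)=1\}
$$

is an affine space of dimension $j-1$, and the coefficients of $L$ are affine functions on it. They are all positive on the convex set $H\cap2\rho_j\mathbb B$. Indeed, they are nonnegative at one of its points, and the first zero along a segment from that point would lie in some $\Pi_{B\setminus\{i\}}$.

Let $b$ be the point of least norm in $H$, so that $|b|\le\rho_j$. We distinguish three cases.

*Case $j\le d$ and $|b|\le1$.* Take $L$ with $L(z)=1$ and $\nabla L=b$. Then $B$ covers a ball of radius $1/4$.

*Case $j\le d$ and $|b|>1$.* Let $\frac1{2|b|}\le\theta\le\frac1{|b|}$, and let $u\in H-b$ with $|u|\le1/2$. Then $b+u/\theta\in H\cap2\rho_j\mathbb B$, so there is $L$ in the cone with $L(z)=\theta$ and $\nabla L=\theta b+u$. We have $\theta\ge2^{-d-1}\beta^2$ and $L(x)\le\theta+2\beta^2\le K\theta$. Thus the first three conditions of (7) hold. Since $b\perp H-b$, the gradients $\theta b+u$ fill a $j$-dimensional cylinder of height and radius $1/2$. The set $B$ covers the translate by $x$ of its $c\beta$-neighborhood, which has volume at least $c\beta^{d-j}$.

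*Case $j=d+1$.* Now $H=\mathbb R^d$, so the constant function $1$ is a combination of the $\ell_i$ with positive coefficients. Let $1/2\le|\nu|\le1$. Adding a suitable constant to $\langle\nu,\cdot\rangle$ gives a function $L_\nu$ whose coefficients are nonnegative, with at least one equal to zero. By Lemma 6(i), $L_\nu(x)\ge\varepsilon|\nu|\ge\varepsilon/2$.

The function $L_\nu+L_{-\nu}$ is constant. One of its two terms, say $L$, therefore satisfies

$$
L(z)\ge\tfrac12\big(L_\nu(x)+L_{-\nu}(x)\big)\ge\max\{\varepsilon/2,\ L(x)/2\}.
$$

Also $L(z)\le1$, because $\nabla L/L(z)$ belongs to some $\Pi_{B\setminus\{i\}}$. So one of the points $x\pm\nu$ is covered by a $d$-element subset of $B$. These $d+1$ subsets together cover half of an annulus, so one of them covers a volume at least $c$. ∎

Give each index of $I$ an independent uniform color in $\{1,\dots,d\}$, and regard the colors as part of $R$. Let $\Gamma_a$ be the maximum of the $g_i$ over the indices $i\in R$ of color $a$, with $\max\emptyset=-\infty$. A fine step **captures** $(R,y)$ if $R\subset S$ and some $B\subset R\cap A$ covers $y$ and satisfies

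$$
\Gamma_{\operatorname{color}(i)}(x)\le(1+2\varepsilon)\ell_i(x)\qquad(i\in B). \tag{8}
$$

The next two lemmas show that each step captures many pairs, while each pair is rarely captured.

**Lemma 8.** *For each fine step, $\mathbb E_R\operatorname{vol}\{y:\text{the step captures }(R,y)\}\ge c\beta^d$.*

*Proof.* Draw $R$ in two stages. First put each index in a set $R'$ with probability $\pi'=\min\{1,2(d+1)/(k\beta)\}$. Then keep each element of $R'$ with probability $\pi/\pi'$. Note that $c\beta\le\pi/\pi'\le1$.

We claim that $J=R'\cap A$ satisfies the hypothesis of Lemma 7 with probability at least $1/2$. If $\pi'=1$, this follows from Lemma 6(iii). Otherwise we use the sampling argument of [4, 7]. Let $u(J)$ be the point nearest to $z$ in $U\cap\{\ell_i\le0,\ i\in J\}$, with $u(J)=\infty$ if this set is empty. By Helly's theorem, $u(J)$ is determined by at most $d+1$ elements of $J$. So at most $d+1$ indices change it when removed. For each $i\in A$,

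$$
\mathbb P[i\notin J,\ u(J\cup\{i\})\ne u(J)]=\frac{1-\pi'}{\pi'}\,\mathbb P[i\in J,\ u(J\setminus\{i\})\ne u(J)].
$$

The mean number of indices that change $u(J)$ when added is thus at most $(d+1)/\pi'=k\beta/2$. When $u(J)\ne\infty$, Lemma 6(iii) provides at least $k\beta$ such indices. This proves the claim.

Next, $(\pi/\pi')|R'\cap V|$ has mean at most $1/8$, so it is at most $1/2$ with probability at least $3/4$. Both properties hold with probability at least $1/4$. Fix such an $R'$, and let $B$ be given by Lemma 7.

With conditional probability at least $\frac12d^{-d}(\pi/\pi')^{|B|}$, we have $B\subset R$, the elements of $B$ have distinct colors, and $R\cap V\subset B$. In that case $R\subset S$, and (8) holds by Lemma 6(ii). The step then captures a volume at least $c\beta^{d-|B|}$. Multiplying the bounds gives the result. ∎

**Lemma 9.** *A pair $(R,y)$ is captured by at most $C\log^{d+1}(1/\varepsilon)$ fine steps.*

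*Proof.* For each capturing step $t$, choose $B_t$ and $L_t$ as in (7) and (8). Since $R\subset S_t$, we have $\Gamma_a(x_t)\le C$. Classify these steps according to:

- the dyadic interval $[r,2r)$ containing $L_t(z_t)$;
- the value $L_t(x_t)\in[0,2Kr]$, to within $r/8$;
- the $d$ values $\max\{\varepsilon,\Gamma_a(x_t)\}$, each to within a factor $1+1/(32K)$.

There are at most $C\log^{d+1}(1/\varepsilon)$ classes. Suppose that two steps $s<t$ share a class.

Set $D(u)=\frac12|u-y|^2$ and $m_t=\min_{\mathbb R^d}(D+L_t)$. Then

$$
D(u)+L_t(u)=m_t+\tfrac12|y-u-\nabla L_t|^2 .
$$

By (7), the last term is at most $L_t(z_t)/32$ at $u=x_t$. It is at most $L_t(z_t)/8$ at $u=z_t$, because $|z_t-x_t|^2\le\beta^4\le\varepsilon/32\le L_t(z_t)/16$. The same statements hold for $s$.

The functions $\ell_i$ of step $s$ minorize the models used to choose $z_t$, and $B_s\subset R\subset S_t$. Hence $L_s(z_t)\le0$, and

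$$
m_t\ge D(z_t)+\tfrac78r\ge D(z_t)+L_s(z_t)+\tfrac78r\ge m_s+\tfrac78r. \tag{9}
$$

On the other hand, let $i\in B_t$ have color $a$, and let $\ell_i$ be its affine function at step $t$. The classification and (8) give

$$
\ell_i(x_s)\le\Gamma_a(x_s)\le\Big(1+\frac1{32K}\Big)\Gamma_a(x_t)\le\Big(1+\frac1{16K}\Big)\ell_i(x_t).
$$

It follows that $L_t(x_s)\le L_t(x_t)+r/8\le L_s(x_s)+r/4$. Therefore

$$
m_t\le D(x_s)+L_t(x_s)\le m_s+\frac r{16}+\frac r4,
$$

which contradicts (9). ∎

*Proof of the upper bound in Theorem 2.* Captured points $y$ lie within distance 3 of $\mathcal X$. Integrating Lemma 9 over $(R,y)$ and using Lemma 8 bounds the number of fine steps by $C\beta^{-d}\log^{d+1}(1/\varepsilon)$. With Proposition 5, a test makes at most $C\varepsilon^{-\alpha_d}\log^{d+2}(1/\varepsilon)$ calls, in expectation if $d=2$.

Since $|f^\star-f(0)|\le\sqrt d$, bisection finds a successful level $v\le f^\star+\varepsilon$ in $C\log(1/\varepsilon)$ tests. Proposition 4 then gives a $19\varepsilon$-solution, and we rescale $\varepsilon$. For $d=2$, we stop the algorithm at three times the bound on its mean number of calls. ∎

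## 4 A family of hard instances

Both of our lower bounds use the classical hiding argument [12], in the following form.

**Lemma 10.** *Consider reference data and $M$ variants. Suppose that, near each point of $\mathbb R^d$, all but at most $C$ variants coincide with the reference. Suppose also that an output for a variant can be acceptable only at a point $x$ where the variant differs from the reference. Then the complexity is at least $cM-1$.*

*Proof.* Let the oracle return subgradients of least norm. Fix the random choices of the algorithm, and run it for at most $T$ calls on the reference. Its queries and output distinguish at most $C(T+1)$ variants. On every other variant, the run is identical and the output is unacceptable. Averaging over the random choices gives $2M/3\le C(T+1)$. ∎

*Proof of the lower bound in Theorem 2.* Write $x=(y,t)\in\mathbb R^{d-1}\times\mathbb R$. Take an integer $q\ge1$, let $m\in\{q,q^2\}$, and set

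$$
W=\{\sqrt{l/q}:\ l=0,\dots,q\}^{d-1},\qquad\gamma=\frac1{10q^2},\qquad\psi(u)=\max\Big\{0,\ u,\ \frac{u+\gamma}2\Big\}.
$$

Consecutive coordinate values in $W$ are at least $1/(2q)$ apart, and $\psi(u)=u_+$ for $|u|\ge\gamma$. The reference consists of $2dm+1$ convex functions:

- $m/q$ copies of $\sqrt{l/q}-y_j$, for each $1\le l\le q$ and $1\le j\le d-1$;
- the functions $e/m-t$, for $1\le e\le m$;
- the functions $P_a=\max_{w\in W}\psi(A_{a,w})$, for $0\le a\le dm$, where
$$
A_{a,w}(y,t)=2\langle w,y\rangle-|w|^2+t-\frac am=|y|^2-|y-w|^2+t-\frac am .
$$

There is one variant for each *site* $(w,e/m)$, with $w\in W$ and $0\le e\le m$. Put $a_0=m|w|^2+e$, an integer between $0$ and $dm$. The variant replaces the single term $\psi(A_{a_0,w})$ by $(A_{a_0,w})_+$. We check three properties.

*At its site, a variant has at least $dm+1$ nonpositive functions.* Exactly $a_0$ of the affine functions are nonpositive there. Moreover, $A_{a_0,w}=0$, and every other $A_{a,w'}$ with $a\ge a_0$ is at most $-\gamma$. So $P_a=0$ for the $dm+1-a_0$ indices $a\ge a_0$.

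*At any $x\in\mathcal X$, at most $dm$ reference functions are at most $\sigma:=\gamma/(4d)$.* Choose the coordinatewise largest site with $w_j\le y_j+\sigma$ and $e/m\le t+\sigma$. Exactly $a_0$ of the affine functions are at most $\sigma$. For $a\le a_0$, we have $A_{a,w}(x)\ge-2d\sigma=-\gamma/2$, so $P_a(x)\ge\gamma/4>\sigma$. This leaves at most $dm-a_0$ of the $P_a$.

*Near any $x\in\mathbb R^d$, at most $2^{d-1}$ variants differ from the reference.* A change in the term $(a,w)$ can matter near $x$ only if

$$
-\gamma\le A_{a,w}(x)\le\max_{w'}A_{a,w'}(x)\le\gamma .
$$

As $2\gamma<1/m$, this determines $a$. It also gives $|y-w|^2\le\min_{w'}|y-w'|^2+2\gamma$. As $2\gamma<1/(4q^2)$, each $w_j$ must be one of the at most two grid values adjacent to $y_j$.

We now build an instance with $n$ scenarios, taking $f=0$. Divide all functions by $2\sqrt d$, which makes them 1-Lipschitz, and repeat each $s=\lfloor k/(2dm+1)\rfloor$ times. Add $n-k-s(dm+1)$ copies of the constant $0$ and $k-sdm$ copies of the constant $1$.

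Every variant is then feasible for (1). In the reference, at least $k+s$ values exceed $\sigma/(2\sqrt d)$ at each point of $\mathcal X$. By (4), for $\eta\le\varepsilon$,

$$
h(x,\eta)\ge\frac sk\Big(\frac\sigma{2\sqrt d}-\varepsilon\Big)>\varepsilon,
$$

provided that $mq^2\le c/\varepsilon$ with $c$ small enough. This condition and $k\ge\varepsilon^{-1/2}$ also ensure that $s\ge1$.

Lemma 10 gives a lower bound of order $mq^{d-1}$. The choice $m=q\asymp\varepsilon^{-1/3}$ yields $\varepsilon^{-d/3}$. The choice $m=q^2\asymp\varepsilon^{-1/2}$ yields $\varepsilon^{-(d+1)/4}$, which is $\varepsilon^{-3/4}$ for $d=2$. ∎

## 5 The cost of double penalization

This section proves Theorem 3. We first eliminate $\eta$:

$$
\Phi(x):=\min_\eta\varphi(x,\eta)=f(x)+\frac1s\sum_{j=k+1}^{k+s}(g_{[j]}(x))_+ . \tag{10}
$$

The inequality $\ge$ follows from (4) and from $(u-\eta)_++\eta_+\ge u_+$. Equality holds when $\eta$ is the projection of $0$ on $[g_{[k+s]}(x),g_{[k+1]}(x)]$.

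### 5.1 Upper bound

Since $\Phi$ is 2-Lipschitz, a grid gives the bound $C\varepsilon^{-d}$.

For the other bound, query $N=\lceil\sqrt\lambda\,\varepsilon^{-d/2}\rceil$ independent uniform points of $\mathcal X^+$. Then repeatedly query a minimizer $x$ over $\mathcal X$ of $\hat\Phi$, the function (10) built from the current models. Stop when $\Phi(x)\le\hat\Phi(x)+\varepsilon$. Such a point is $\varepsilon$-optimal, because $\hat\Phi\le\Phi$.

By Lemma 1(b), the mean number of steps with $f(x)-\hat f(x)>\varepsilon/2$ is at most $C\varepsilon^{-d}/N$. At any other unsuccessful step, the differences $g_{[j]}(x)-\hat g_{[j]}(x)$, for $k<j\le k+s$, have sum greater than $s\varepsilon/2$.

Let $R\subset\{1,\dots,n\}$ contain each index independently with probability $\pi=1/(24k)$. For any vector $u$,

$$
\mathbb E\Big[\max_{i\in R}u_i\,;\ R\ne\emptyset\Big]=\sum_j\pi(1-\pi)^{j-1}u_{[j]}.
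$$

Apply this to the vectors with entries $\max\{\hat g_i(x),g_i(x)-\varepsilon/4\}$ and $\hat g_i(x)$, and subtract. All terms of the difference are nonnegative, so

$$
\mathbb E\big[(g_R(x)-\hat g_R(x)-\varepsilon/4)_+\,;\ R\ne\emptyset\big]\ge\pi(1-\pi)^{2k}\,\frac{s\varepsilon}4\ge\frac{c\,\varepsilon}\lambda .
$$

By Lemma 1(b) applied to each $g_R$, the sum of the left-hand sides over all steps has mean at most $\frac CN\int_{\varepsilon/4}^\infty\sigma^{-d}d\sigma\le C\varepsilon^{1-d}/N$. The mean number of calls is therefore at most

$$
N+1+C\lambda\varepsilon^{-d}/N\le C\sqrt\lambda\,\varepsilon^{-d/2}.
$$

Markov's inequality completes the proof. ∎

### 5.2 Lower bound

Let $\Delta(z)$ be the sup-norm distance from $z$ to $[0,1]^d$, and let

$$
\chi(z)=\frac1d\sum_{j=1}^d\int_0^1|z_j-u|\,du .
$$

This function is convex, with Hessian $\frac2d\,\mathrm{Id}$ inside the unit cube. Spread $s$ pairs $(j_l,u_l)$ evenly over $\{1,\dots,d\}\times[0,1]$. Then $\frac1s\sum_l|z_{j_l}-u_l|$ is within $C/s\le C\varepsilon$ of $\chi(z)$ when $\Delta(z)\le1$.

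A *block* consists of the $2s$ convex functions

$$
2+\chi(z)\pm(z_{j_l}-u_l)+10\Delta(z),\qquad l=1,\dots,s .
$$

All of them are at least $1+9\Delta$. The $s$ smallest, one from each pair, are at most $3+11\Delta$. When $\Delta\le1$, their mean is within $C\varepsilon$ of $2+10\Delta$.

Let $b=\lfloor\min\{(\lambda/2)^{1/d},\,c/\varepsilon\}\rfloor$, and take the $b^d$ translates of the block by $\{0,3,\dots,3b-3\}^d$. Within sup-norm distance $1/2$ of a translated cube, the $s$ smallest functions come from its own block. Elsewhere, all functions are at least $5.5$.

A variant subtracts $\rho^2\omega((z-z_0)/\rho)$ from all functions of one block. Here $\omega\ge0$ is a fixed smooth bump supported in $\mathbb B$, with $\omega(0)>0$ and $\|\nabla^2\omega\|\le2/d$, and the ball $z_0+\rho\mathbb B$ lies in the cube of that block. The functions remain convex, nonnegative and 13-Lipschitz. For $\rho\le1/4$, we can choose $c(b/\rho)^d$ variants with disjoint supports.

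Substitute $z=6bx$ and divide by $78b$. Add $s$ copies of $1-x_1$, $n-k-s$ copies of $0$, and $k-2sb^d$ copies of $1$. Take $f(x)=(x_1-1/2)_+$. All these instances are feasible for (1), at $x_1=1$.

By (10), $\Phi-f$ is the mean of the $s$ smallest among the $k+s$ functions that are not identically zero. In the neighborhoods of the cubes described above, $x_1\le1/2$, so $f=0$ and these $s$ functions come from the block. Elsewhere in $\mathcal X$, each of the $k+s$ functions satisfies $f+g_i\ge5.5/(78b)$. Hence the reference satisfies $78b\,\Phi\ge2-C\varepsilon$ on $\mathcal X$, while each variant has a point where

$$
78b\,\Phi\le2+C\varepsilon-\rho^2\omega(0).
$$

Choose $\rho^2=C'b\varepsilon$ with $C'$ large, and then the constant in the definition of $b$ small enough that $\rho\le1/4$. Every $\varepsilon$-minimizer of a variant then lies where the variant differs from the reference. Lemma 10 gives the lower bound

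$$
c\,(b/\varepsilon)^{d/2}\ge c\min\{\sqrt\lambda\,\varepsilon^{-d/2},\ \varepsilon^{-d}\}.\qquad∎
$$

## Appendix A. Proof of the counting lemma

### A.1 Cuts near a level set

We prove Lemma 1(a) by adapting Dudley's argument [6]. Discard the last point. The slope $a_t$ of each remaining cut is nonzero. Set $\nu_t=a_t/|a_t|$ and $r_t=g(z_t)/|a_t|$, so that $g(z_t)\le r_t\le\sqrt d$.

Group the points by the integers $0\le i\le j$ for which

$$
g(z_t)\in\sigma(5/4)^i\,[1,5/4),\qquad r_t\in\sigma(5/4)^j\,[1,5/4).
$$

Fix a group, and put $r=\sigma(5/4)^j$. For any $s,t$ in it, convexity gives $\langle\nu_t,z_s-z_t\rangle\le r_t/4\le r/2$. For $s<t$, the hypothesis gives $\langle\nu_s,z_s-z_t\rangle\ge r$. The points $y_t=z_t+\nu_t$ thus satisfy

$$
|y_s-y_t|^2\ge4\langle\nu_s-\nu_t,z_s-z_t\rangle\ge2r .
$$

Their distances to the convex hull of the group lie in $[1-r/2,1]$. The open balls of radius $\sqrt{r/2}$ around them are disjoint, and lie in a shell whose volume is at most $C\sqrt r$ by Steiner's formula. So the group has at most $Cr^{-(d-1)/2}$ points. Summing over $0\le i\le j$ proves the claim. ∎

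### A.2 Cuts after a random start

We prove Lemma 1(b). The trade-off between the volume of a Macbeath region and that of its polar comes from [1].

Adding $\sigma|\cdot|$ to $g$ preserves the hypothesis on the sequences, and we do so. The function is now 2-Lipschitz. Define the symmetric convex bodies

$$
M(x)=\{u:\ g(x+u)+g(x-u)-2g(x)\le\sigma\}.
$$

We have $M(x)\subset(|x|+\frac12)\mathbb B$, so $x+\frac12M(x)\subset\mathcal X^+$ for $x\in\mathcal X$.

*Two properties of $M(x)$.* Subtracting a cut, we may assume here that $g\ge0=g(x)$. Then $g\le\sigma$ on $x+M(x)$.

First, for $u\in M(x)$, any cut at $x+u/2$ takes at $x$ a value at least $2g(x+u/2)-g(x+u)\ge-\sigma$. Hence $z_t+\frac12M(z_t)$ contains no point of $Y$ and no earlier $z_s$.

Second, if $y\in x+\theta M(x)$ with $0\le\theta<1$, then $M(y)\supset\frac{1-\theta}2M(x)$. Indeed, the second difference at $y$ is at most $2\sigma$ on $(1-\theta)M(x)$, and it is convex and vanishes at $0$. Applying this twice gives

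$$
\tfrac25M(x)\subset M(y)\subset4M(x)\qquad\text{for }y\in x+\tfrac15M(x). \tag{11}
$$

*Reduction to an integral.* The sets $P_t=z_t+\frac1{22}M(z_t)$ are disjoint. If $P_s$ met $P_t$ with $s<t$, then (11) would give $M(z_s)\subset10M(z_t)$, and hence $z_s\in z_t+\frac12M(z_t)$.

For $x\in P_t$, (11) also gives $x+\frac1{10}M(x)\subset z_t+\frac12M(z_t)$. Writing $|\cdot|$ for the volume of a set, we obtain

$$
m=\sum_t\int_{P_t}\frac{dx}{|P_t|}\le C\int\mathbf 1\big\{x+\tfrac1{10}M(x)\subset\mathcal X^+\setminus Y\big\}\frac{dx}{|M(x)|}.
$$

The right-hand side does not depend on the sequence. The indicator has mean at most $e^{-cN|M(x)|}\le C/(N|M(x)|)$. It remains to prove that

$$
\int_{\mathbb R^d}|M(x)|^{-2}\,dx\le C\sigma^{-d}. \tag{12}
$$

*Proof of (12).* Let $D(x)=\partial_\sigma g(x)\subset2\mathbb B$ be the $\sigma$-subdifferential. It has nonempty interior because of the added term. By John's theorem, there are a point $b$ and a centered ellipsoid $E$ with $b+E\subset D(x)\subset b+dE$. Let $h_E$ be the support function of $E$.

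Suppose that $u\notin M(x)$. With the normalization above, and after changing the sign of $u$ if needed, we have $g(x+u)>\sigma/2$. The support function of $D(x)$ at $u$ is $\inf_{t>0}(g(x+tu)+\sigma)/t$, which is at least $\sigma/2$. Since $0\in D(x)$ in this normalization, $2d\,h_E(u)\ge\sigma/2$. So $M(x)$ contains $\{h_E<\sigma/(4d)\}$, and

$$
|M(x)|\,|D(x)|\ge c\,\sigma^d. \tag{13}
$$

Next, let $D^{-1}(a)=\{y:a\in D(y)\}$. For $a'\in D(x)$ and $y\in D^{-1}(a)$, adding the two defining inequalities gives $\langle a'-a,y-x\rangle\le2\sigma$. For $a\in b+\frac12E$, this yields $h_E(y-x)\le4\sigma$, so that $|D^{-1}(a)|\,|D(x)|\le C\sigma^d$.

Let $\Omega$ be the set of pairs $(x,a)$ with $a\in D(x)$ that satisfy this last inequality. Its section at $x$ has volume at least $c|D(x)|$. Its section at $a$ lies in $D^{-1}(a)$, so the integral of $|D(x)|$ over that section is at most $C\sigma^d$. By Fubini's theorem,

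$$
\int|D(x)|^2\,dx\le C\iint_\Omega|D(x)|\,dx\,da\le C\sigma^d .
$$

Together with (13), this proves (12). ∎
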